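# The Price of Not Trimming: Learning across Unknown Scene Cuts with Signed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Untrimmed videos are cheap to collect, but clips drawn from one video may belong to different scenes. Yet guarantees for learning from groups of clips usually presume that the cuts have been marked. We determine the worst-case statistical value of these marks in a nonparametric model. An anchor clip lies among $n$ consecutive clips that are conditionally i.i.d., while the position of these clips and everything around them are arbitrary.

Our tool is **Signed Sampling**, a fixed signed sum of $2n-1$ windows that estimates any bounded statistic of a trimmed video without bias and without locating a cut. With it, we show that any test or estimator that succeeds on $N$ trimmed videos can be matched on $O(nN^2)$ untrimmed ones, and that this order is optimal. For estimators, the error grows by a factor of at most five and is measured in any separable metric of negative type, such as Euclidean or $L_1$ distance. For arbitrary separable metrics, every exponent of $N$ above two is attainable at a constant loss in accuracy. Further, unbiased gradients are cheap to compute, whereas no general polynomial-time conversion exists for growing $n$ if learning parity with noise is hard.

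## 1. Introduction

Self-supervised video learning treats clips from the same video as views of the same content. This is reasonable once a person has trimmed the video to a single scene. Without trimming, standard contrastive learning produces weaker representations [5, 15]. Qing et al. [15] address this with HiCo, which asks nearby clips to look alike and distant clips only to share a topic. They also point out that HiCo may fail on videos with several topics, such as films, and they advise against using such sources. This leaves a basic question: *how much untrimmed video is needed to replace a trimmed dataset?*

The obvious remedy is to find the cuts first. However, scenes may be short and neighboring scenes may differ subtly, so that no individual cut can be located reliably. Treating bad groups of clips as noise is not straightforward either. Neither their frequency nor their distribution is known, and both may depend on the content.

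In this paper, we cancel the bad groups without finding them. Suppose that the anchor $X_0$ shares a scene with at least one of its two neighbors, and that clips in this scene are conditionally i.i.d. Then, for every bounded pair loss $f$,

$$f(X_{-1},X_0)+f(X_0,X_1)-f(X_{-1},X_1) \tag{1}$$

has exactly the mean of $f$ on a trimmed pair. Whichever side the cut falls on, the last term cancels the pair that crosses it. We extend (1) to groups of $n$ clips and prove that its variance grows only linearly in $n$. We then apply it to the output of a whole learning algorithm.

In this model, the result is a sharp exchange rate. For testing, and for estimation up to a constant factor in metrics of negative type, $N$ trimmed videos of $n$ clips are worth $\Theta(nN^2)$ untrimmed videos in the worst case. Each untrimmed video contributes $2n-1$ clips, so *giving up trimming squares the number of clips required*. The upper bound involves no dimension, hypothesis class, number of topics or separation between scenes.

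## 2. Related Works

**Learning from grouped clips.** Conditional independence of views given a latent class is a standard model for contrastive learning [2, 18] and for nonparametric mixtures [20]. These works are told which observations belong together. Methods for untrimmed video restrict the temporal distance [15] or use losses designed to tolerate impure groups [14]. We keep the conditional independence model, hide the group boundaries, and compare against every learner that knows them.

**Estimation under unknown change points.** Müller and Stadtmüller [12] estimate a noise variance in the presence of jumps by extrapolating in the lag. Hao, Niu and Xiao [6] characterize the equivariant unbiased quadratic estimators of this variance under a minimum segment length. Their work is the closest precedent for our identity: averaging (1) over anchors with $f(x,x')=(x-x')^2/2$ gives their estimator for segments of length two. Our identity covers arbitrary statistics of any order, and it holds at each anchor separately.

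**Learning from corrupted data.** Signed corrections appear in statistical query learning [10], learning with label noise [13], learning through known invertible channels [19], and debiased contrastive learning [4]. Their weights depend on the corruption, whereas ours are always $\pm1$. Hopkins et al. [8] obtain black-box reductions by listing a learner's possible outputs and validating them, and we use this idea in parts (3) and (4) of Theorem 2. Feeding unbiased single-sample estimates into a U-statistic [7] is familiar from classical shadows [9]. To our knowledge, no earlier work converts arbitrary estimators from known to unknown segment boundaries, or determines the cost of doing so.

## 3. Learning with Signed Sampling

Fix $n\ge2$. From each video we read $2n-1$ clips $X_{-(n-1)},\dots,X_{n-1}$ in temporal order, at any spacing. A clip may itself be a bundle of nearby, strongly dependent frames. The anchor $X_0$ lies in $n$ windows of length $n$:

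$$I_j=\{-j,\dots,n-1-j\},\qquad W_j=(X_i)_{i\in I_j},\qquad 0\le j\le n-1.$$

We assume that one of these windows stays inside a scene.

**Assumption 1 (Topical consistency at the anchor).** There are a hidden random index $J$ and a hidden random clip distribution $P$ with the following property. Given $J$, $P$ and the clips outside $I_J$, the clips in $I_J$ are i.i.d. with law $P$.

A *source* is a joint law of $(J,P,X)$ that satisfies Assumption 1. An *untrimmed video* is a draw of $X$. A *trimmed video* is a draw of $W_J$, whose law is $Q=\mathbb E[P^{\otimes n}]$. Different videos are independent draws from one source.

The length $n$ in this assumption cannot be reduced. If every scene consists of $n-1$ tosses of a freshly drawn coin, then the law of the video depends on only $n-1$ moments of the coin's bias, while $Q$ depends on $n$ moments.

We first estimate statistics of one trimmed video (Sec. 3.1), then simulate learners (Sec. 3.2), and finally consider running time (Sec. 3.3). The Appendix contains the formal statements and all proofs.

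### 3.1. Signed Sampling

Besides the $n$ full windows, we use $n-1$ windows of the same size that skip the anchor:

$$W_j^\circ=(X_{-j},\dots,X_{-1},X_1,\dots,X_{n-j}),\qquad 1\le j\le n-1.$$

For a function $f$ of $n$ clips, define

$$Sf=\sum_{j=0}^{n-1}f(W_j)-\sum_{j=1}^{n-1}f(W_j^\circ). \tag{2}$$

Write $Qf=\int f\,dQ$. We may take $f$ to be symmetric, because averaging over the order of its arguments does not change $Qf$.

**Theorem 1 (Informal).** *Under Assumption 1, every symmetric vector-valued $f$ with $\|f\|\le1$ satisfies*

$$\mathbb E\,Sf=Qf,\qquad \mathbb E\|Sf\|^2\le39n.$$

The first claim follows by pairing windows. The second improves the immediate bound $(2n-1)^2$ even though the windows overlap heavily. This improvement gives Theorem 2 its optimal dependence on $n$.

**Contrastive learning.** Let $n=2$, and let $f$ be a bounded contrastive loss whose negatives are anchors of other videos. Conditioning on the negatives shows that (1) is unbiased for the trimmed loss. The same holds for bounded gradients. Hence an SGD guarantee that requires unbiased gradients of norm at most $G$ carries over to untrimmed videos, with $3G$ in place of $G$.

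**Necessity of negative weights.** Let $n=2$ and let $J$ be uniform. Make the two clips in $I_J$ equal and give every other clip its own distinct value. For $f(x,x')=\mathbf 1[x\ne x']$ we have $Qf=0$, while every pair of distinct positions has mean at least $1/2$. Thus every distribution over such pairs is biased, whether it is fixed or gradually widened.

### 3.2. Simulating a Trimmed Learner

The output of a learner is a function of $N$ trimmed videos. Applying (2) to each of its $N$ inputs gives an unbiased estimate, whose variance can be exponential in $N$. We therefore average over all $N$-subsets of $M$ untrimmed videos. The fluctuation that involves $j$ videos is amplified only $j$ times, because the other $N-j$ inputs average to the probability measure $Q$. The total variance becomes small once $M\gg nN^2$.

**Theorem 2 (Informal).** *Consider any class of sources satisfying Assumption 1, and require success probability $0.9$.*

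1. *If a target can be estimated to error $\varepsilon$ from $N$ trimmed videos, in a separable metric of negative type, then it can be estimated to error $5\varepsilon$ from $O(nN^2)$ untrimmed videos.*
2. *For all $n\ge2$ and $N\ge5$, some binary test that is solvable from $N$ trimmed videos requires $\Omega(nN^2)$ untrimmed videos.*
3. *In an arbitrary separable metric, part (1) holds with error $O_\gamma(\varepsilon)$ and $O_\gamma(nN^2(N\log n)^\gamma)$ videos, for every $\gamma>0$.*
4. *For a loss with values in $[0,1]$, any risk attainable from $N$ trimmed videos is attainable within $\tau\in(0,1]$ from $O(nN\log n/\tau^2)$ untrimmed videos.*

Euclidean, $L_1$, Hellinger, Hamming and discrete distances are all of negative type. Part (1) therefore covers parameter estimation, density estimation, testing and exact recovery of discrete structure. Part (2) shows that it is optimal in both $n$ and $N$. Part (4) shows that the overhead is linear in $N$ when the goal is a bounded training objective at fixed accuracy.

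### 3.3. Computational Cost

A gradient or a statistical query costs only $2n-1$ evaluations under (2). The general reductions of Theorem 2 take exponential time, and under a standard hardness assumption they cannot be made polynomial.

**Theorem 3 (Informal).** *There are sources satisfying Assumption 1, with an $m$-bit target and $n=\lceil(\log_2m)^2\rceil$, whose target is recoverable in polynomial time from trimmed videos. Recovering it from untrimmed videos is at least as hard as learning parity with noise of rate $1/4$.*

## 4. Discussions

**Limitations.** Assumption 1 idealizes the clips of a scene as conditionally independent. It treats trimming as finding boundaries, and does not model an annotator's choice of interesting scenes. If the assumption holds only conditionally on an event of probability $1-\eta$, then (2) has bias at most $2n\eta\sup\|f\|$ for the trimmed law on that event.

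Our lower bounds use algebraic sources, so natural videos may have a much smaller overhead. We report no experiments and have not optimized constants. It remains open whether $O(nN^2)$ videos suffice in every metric, and whether Theorem 3 holds for constant $n$.

**Conclusion.** When the anchor's scene contains $n$ conditionally i.i.d. clips, unknown cuts can be cancelled exactly. For testing and for estimation in metrics of negative type, the worst-case price of leaving videos untrimmed is a square in the number of clips. For methods that need only unbiased bounded gradients, it is a factor $O(n)$ in the second-moment bound.

# Appendix

Section A analyzes Signed Sampling. Section B proves the upper and lower sample bounds, and Section C proves the computational separation.

## A. Theoretical Analysis of Signed Sampling

### A.1. Preliminary

Clips take values in a standard Borel space $\mathcal X$. All functions are measurable, and all Hilbert spaces are real and separable. We write $[r]=\{1,\dots,r\}$.

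We use the **Hoeffding decomposition** [7]. Let $Z_1,Z_2,\dots$ be i.i.d., and let $g$ be a symmetric, square-integrable, Hilbert-valued function of $r$ arguments. Then

$$g(Z_1,\dots,Z_r)=\sum_{A\subseteq[r]}g_{|A|}(Z_A),$$

where each $g_k$ is symmetric and has mean zero in each argument. Functions with this mean-zero property are orthogonal when evaluated on different index sets. Moreover, $g_k$ is an orthogonal projection of $\mathbb E[g\mid Z_1,\dots,Z_k]$.

### A.2. Theoretical Analysis

**Theorem 4 (Formal Version of Theorem 1).** *For each source there is a positive measure $\mu$ on $\mathcal X^n$, of total mass at most $39n$, such that every bounded symmetric Hilbert-valued $f$ satisfies*

$$\mathbb E\,Sf=Qf,\qquad \mathbb E\|Sf\|^2\le\int\|f\|^2\,d\mu.$$

The main step controls the effect of shifting a chain of nested windows by one position.

**Lemma 1.** *Let $X_0,\dots,X_q$ be i.i.d. For $r\in[q]$, let $f_r$ be a bounded symmetric Hilbert-valued function of $r$ arguments, and put $a_r^2=\mathbb E\|f_r(X_1,\dots,X_r)\|^2$. Then*

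$$D=\sum_{r=1}^q\big[f_r(X_0,\dots,X_{r-1})-f_r(X_1,\dots,X_r)\big]$$

*has mean zero, and*

$$\mathbb E\|D\|^2\le\sum_{r=1}^q\big(9+2\sqrt{q/r}\big)a_r^2.$$

*The coefficients on the right sum to at most $13q$.*

*Proof.* Each bracket has mean zero. Let $f_{r,k}$ be the Hoeffding components of $f_r$, and let $b_{r,k}$ be their $L_2$ norms. Then $a_r^2=\sum_k\binom rk b_{r,k}^2$.

In the $r$-th bracket, the components indexed by subsets of $[r-1]$ cancel. Hence $D=D'-D''$, where

$$D'=\sum_{r=1}^q\sum_{A\subseteq[r-1]}f_{r,|A|+1}(X_0,X_A),\qquad D''=\sum_{r=1}^q\sum_{A\subseteq[r-1]}f_{r,|A|+1}(X_r,X_A).$$

The index sets $A\cup\{r\}$ in $D''$ are all different, and none contains $0$. Thus $D''$ is orthogonal to $D'$, and $\mathbb E\|D''\|^2\le\sum_ra_r^2$.

In $D'$, group the terms by $A$. Different groups are orthogonal. Since $b_{r,1}\le a_r/\sqrt r$ and $\sum_{r\le q}r^{-1/2}\le2\sqrt q$, the group $A=\emptyset$ contributes at most

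$$\Big(\sum_r\frac{a_r}{\sqrt r}\Big)^2\le2\sqrt q\sum_r\frac{a_r^2}{\sqrt r}.$$

Now fix $k\ge2$ and put $u_s=\binom{s-1}{k-1}$, so that $u_{k-1}=0$. There are $u_s-u_{s-1}$ sets $A$ of size $k-1$ with maximum $s-1$, and each occurs exactly for $r\ge s$. The groups with $|A|=k-1$ therefore contribute at most

$$T_k=\sum_{s=k}^q(u_s-u_{s-1})\Big(\sum_{r=s}^qb_{r,k}\Big)^2.$$

We bound $T_k$ by the argument for weighted Hardy inequalities [11]. For $r\ge k$, put $\omega_r=u_r^{-1/2}-u_{r+1}^{-1/2}$. From $u_r/u_{r+1}=1-(k-1)/r$ and telescoping,

$$\omega_r\ge\frac{k-1}{2r\sqrt{u_r}},\qquad \sum_{r\ge s}\omega_r\le\frac1{\sqrt{u_s}},\qquad \sum_{s=k}^r\frac{u_s-u_{s-1}}{\sqrt{u_s}}\le2\sqrt{u_r}.$$

Apply Cauchy–Schwarz with weights $\omega_r$ and exchange the sums. Using $ru_r=k\binom rk$, we obtain

$$T_k\le\sum_{s=k}^q\frac{u_s-u_{s-1}}{\sqrt{u_s}}\sum_{r=s}^q\frac{b_{r,k}^2}{\omega_r}\le\sum_{r=k}^q\frac{4ru_r}{k-1}b_{r,k}^2\le8\sum_{r=k}^q\binom rkb_{r,k}^2.$$

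So $\sum_{k\ge2}T_k\le8\sum_ra_r^2$. Adding the three contributions proves the inequality. Its coefficients sum to at most $9q+4q$. ∎

#### A.2.1. Proof of Theorem 4

Let $\mathcal G$ consist of $J$, $P$ and the clips outside $I_J$. Condition on $\mathcal G$ and put $q=n-1-J$. Then $Sf=f(W_J)+D_R+D_L$, where

$$D_R=\sum_{j=J+1}^{n-1}\big[f(W_j)-f(W_j^\circ)\big],\qquad D_L=\sum_{j=1}^{J}\big[f(W_{j-1})-f(W_j^\circ)\big].$$

For $D_R$, condition also on all clips with negative index. The clips $X_0,\dots,X_q$ remain i.i.d. with law $P$. With $r=n-j$ and $f_r=f(X_{-j},\dots,X_{-1},\,\cdot\,)$, the sum $D_R$ has the form in Lemma 1.

For $D_L$, condition instead on all clips with positive index. Lemma 1 then applies to the sequence $X_0,X_{-1},\dots,X_{-J}$, with $r=j$ and $f_r=f(\,\cdot\,,X_1,\dots,X_{n-j})$.

Both sums thus have conditional mean zero, which gives $\mathbb E\,Sf=\mathbb Ef(W_J)=Qf$. Lemma 1 and $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$ also give

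$$\mathbb E\big[\|Sf\|^2\mid\mathcal G\big]\le\sum_{j=0}^{n-1}c_j(J)\,\mathbb E\big[\|f(W_j)\|^2\mid\mathcal G\big].$$

Here the weights $c_j(J)\ge0$ do not depend on $f$, and they sum to at most $3(1+13(n-1))\le39n$. Take $\mu(B)=\mathbb E\sum_jc_j(J)\mathbf 1[W_j\in B]$. ∎

## B. Theoretical Analysis of the Sample Overhead

### B.1. Preliminary

A metric $d$ is of *negative type* if $\sum_{i,j}c_ic_jd(y_i,y_j)\le0$ whenever $\sum_ic_i=0$. By **Schoenberg's theorem** [16], for every $a>0$ there is then a map $\varphi$ into a Hilbert space with $\langle\varphi(y),\varphi(y')\rangle=e^{-a\,d(y,y')}$.

The next lemma extends Theorem 4 to statistics of a whole dataset.

**Lemma 2.** *Let $F$ be a Hilbert-valued function of $N$ trimmed videos with $\|F\|\le B$, and let $\bar F=Q^{\otimes N}F$. From $M\ge N$ untrimmed videos one can compute an estimate $U$, linear in $F$, such that for every source*

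$$\mathbb EU=\bar F,\qquad \mathbb E\|U-\bar F\|^2\le B^2\big(e^{39nN^2/M}-1\big).$$

*In particular, for $v\in(0,1]$, a batch of $M_v=\lceil78nN^2/v\rceil$ videos gives mean squared error at most $vB^2$.*

*Proof.* Symmetrize $F$ within each input and across the $N$ inputs. This preserves $\bar F$ and the bound $B$. Let $S_i$ apply (2) to one input using the $i$-th video. The kernel $K=S_1\cdots S_NF$ is a symmetric function of $N$ untrimmed videos. Let $U$ be its average over all $N$-subsets of the $M$ videos.

Let $F^{(j)}$ be $F$ with its last $N-j$ inputs integrated against $Q$. By independence and Theorem 4,

$$\mathbb E[K\mid\text{videos }1,\dots,j]=S_1\cdots S_jF^{(j)}.$$

The case $j=0$ gives $\mathbb EU=\bar F$. Since $Q$ is a probability measure, $\|F^{(j)}\|\le B$. Applying the inequality of Theorem 4 to one input at a time gives

$$\mathbb E\|S_1\cdots S_jF^{(j)}\|^2\le\int\|F^{(j)}\|^2\,d\mu^{\otimes j}\le(39n)^jB^2.$$

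The $j$-th Hoeffding component $K_j$ obeys the same bound, being an orthogonal projection. In $U$, this component appears on each $j$-subset of the videos with coefficient $\binom Nj/\binom Mj$, which is at most $(N/M)^j$. By orthogonality,

$$\mathbb E\|U-\bar F\|^2=\sum_{j=1}^N\frac{\binom Nj^2}{\binom Mj}\,\mathbb E\|K_j\|^2\le B^2\sum_{j\ge1}\frac1{j!}\Big(\frac{39nN^2}{M}\Big)^j.$$

The last claim follows from $e^{v/2}-1\le v$. ∎

### B.2. Theoretical Analysis

**Theorem 5 (Formal Version of Theorem 2).** *Let $\mathcal C$ be a class of sources, each with a target $\theta$ in a separable metric space $(Y,d)$, and let $\varepsilon>0$. For parts (1) and (3), let $\mathcal A$ be a possibly randomized learner on $N$ trimmed videos with $\Pr[d(\mathcal A,\theta)\le\varepsilon]\ge0.9$ for every source in $\mathcal C$. All implied constants are absolute.*

1. *If $d$ is of negative type, some learner on $78000\,nN^2$ untrimmed videos has error at most $5\varepsilon$ with probability at least $0.9$, for every source in $\mathcal C$.*
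2. *For all $n\ge2$ and $N\ge5$, there are two sources on a finite clip space with the following properties. Some test on $N$ trimmed videos is correct with probability at least $0.9$ on both. No test on at most $10^{-4}nN^2$ untrimmed videos is correct with probability at least $0.6$ on both.*
3. *For any $d$ and any integer $t\ge1$, some learner on $O\big(t^2nN^2(N\log_2n)^{2/t}\big)$ untrimmed videos has error at most $3^{t+1}\varepsilon$ with probability at least $0.9$, for every source in $\mathcal C$.*
4. *Let $\mathcal R(y)=Q\,\ell(y,\cdot)$ for a loss $\ell$ with values in $[0,1]$. Suppose that a learner $\mathcal A$ on $N$ trimmed videos achieves $\mathcal R\le\beta$ with probability at least $0.9$ throughout $\mathcal C$, where $\beta$ may depend on the source. For each $\tau\in(0,1]$, some learner on $O(nN\log n/\tau^2)$ untrimmed videos achieves $\mathcal R\le\beta+\tau$ with probability at least $0.9$ throughout $\mathcal C$.*

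Whenever we apply Lemma 2 to a function of $\mathcal A$, we first average it over the internal randomness of $\mathcal A$.

#### B.2.1. Proof of Theorem 5 (1)

Choose $\varphi$ with $\langle\varphi(y),\varphi(y')\rangle=e^{-d(y,y')/(2\varepsilon)}$. This map is continuous and has unit norm, and its range is separable. Put $F=\varphi(\mathcal A)$. The guarantee on $\mathcal A$ gives

$$\langle\bar F,\varphi(\theta)\rangle\ge0.9e^{-1/2}>0.54.$$

If $d(y,\theta)>5\varepsilon$, the triangle inequality gives

$$\langle\bar F,\varphi(y)\rangle\le0.1+0.9e^{-2}<0.23.$$

Apply Lemma 2 with $v=10^{-3}$. By Markov's inequality, $\|U-\bar F\|\le0.1$ with probability at least $0.9$.

Output the first point $y$ of a fixed dense sequence that satisfies $\langle U,\varphi(y)\rangle>0.4$. On the event above, such a point exists, because this continuous score exceeds $0.44$ at $\theta$. It lies within $5\varepsilon$ of $\theta$, because all farther points score below $0.33$. ∎

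#### B.2.2. Proof of Theorem 5 (2)

**Polynomial scenes.** We use Shamir's secret sharing [17] to make a scene's information visible only when all $n$ of its clips are combined. Let $\mathbb F$ be a finite field of characteristic two with more than $2n$ elements. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character.

A clip is a pair $(u,y)$ with $u\in\mathbb F\setminus\{0\}$ and $y\in\mathbb F\cup\{*\}$, where $*$ denotes an erasure. In every source below, the $u_i$ are i.i.d. uniform. Two of them coincide within a video with probability at most $\kappa=2n^2/(|\mathbb F|-1)$.

For $\sigma=\pm1$, the source $V_\sigma$ draws $J$ uniformly. It draws a uniform polynomial $p$ of degree less than $n$ subject to $\chi(p(0))=\sigma$. It sets $y_i=p(u_i)$ for $i\in I_J$, and draws the other $y_i$ independently and uniformly from $\mathbb F$. Assumption 1 holds, with $P$ the law of $(u,p(u))$.

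Fix distinct values of the $u_i$. Let $w_j(y)$ be the value at $0$ of the polynomial of degree less than $n$ that interpolates the clips in $I_j$. Put $\chi_j=\chi(w_j)$. We need two facts.

- **(F1)** By Lagrange's formula, $w_j$ is a linear form in $(y_i)_{i\in I_j}$ with all coefficients nonzero. The variable $y_{-j}$ occurs in $w_j$ but not in $w_0,\dots,w_{j-1}$, so these forms are linearly independent. For uniform $y$, the $\chi_j$ are therefore independent uniform signs.
- **(F2)** Evaluation at $n$ distinct points is a bijection from polynomials of degree less than $n$ to $\mathbb F^n$. Hence, under $V_\sigma$ and given $J=j$, the vector $y$ has density $1+\sigma\chi_j$ with respect to the uniform law.

**The two sources.** Obtain $V_\sigma^*$ from $V_\sigma$ by erasing one $y_i$, chosen uniformly among the $n-1$ positions outside $I_J$.

Define a decoy $V_{\rm dec}$ like $V_+$, with two changes. The index $J$ is uniform on $\{0,n-1\}$, and each $y_i$ with $i\in I_J$ is erased independently with probability $1/n$.

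These laws and their mixtures satisfy Assumption 1. We compare $G_0$ with $G_\rho$ for $\rho=5/N$, where

$$G_\rho=\tfrac12V_{\rm dec}+\tfrac{1-\rho}2V_+^*+\tfrac\rho2V_-^*.$$

Choose $\mathbb F$ large enough that $\kappa\le0.01/(nN^2)$.

**Trimmed videos.** Call a trimmed video a *witness* if it has no erasure, its $u_i$ are distinct, and its interpolated value $w$ at $0$ has $\chi(w)=-1$. A witness has probability zero under $G_0$ and at least $0.99\rho/2$ under $G_\rho$. The test that looks for a witness among $N$ videos errs with probability at most $e^{-2.475}<0.1$.

**Untrimmed videos.** Condition on distinct values of the $u_i$ in one video. Let $\lambda_i$ be the uniform law on vectors $y$ whose only erasure is at position $i$. These laws have disjoint supports.

Under the decoy, each position $i$ lies in $I_J$ with probability at least $1/2$. Given this, it is the only erased position with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. The remaining values are then uniform, because averaging $1+\chi_J$ over $y_i$ gives $1$ by (F1). Thus, as measures,

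$$G_0\ge\frac1{4en}\sum_i\lambda_i.$$

On the other hand, (F2) gives

$$G_\rho-G_0=-\frac{\rho}{n(n-1)}\sum_i\Big(\sum_{j:\,i\notin I_j}\chi_j\Big)\lambda_i.$$

The signs in each inner sum are orthonormal under $\lambda_i$, and there are $n(n-1)$ pairs $(i,j)$ with $i\notin I_j$. Bounding relative entropy by the chi-square divergence,

$$\mathrm{KL}(G_\rho\|G_0)\le4en\cdot\frac{\rho^2}{n^2(n-1)^2}\cdot n(n-1)=\frac{4e\rho^2}{n-1}\le\frac{550}{nN^2}.$$

Now take $M\le10^{-4}nN^2$ videos. Their $u$-values have the same law under both sources, and some video contains a collision with probability at most $M\kappa$. Conditioning on the $u$-values and applying Pinsker's inequality bounds the total variation distance by

$$\sqrt{275M/(nN^2)}+M\kappa<0.17.$$

Every test therefore has average success probability below $0.585$. ∎

**Remark.** For $n=2$, only one clip lies outside $I_J$, and it can be viewed as the visible end of a long neighboring scene. The quadratic gap thus does not depend on short neighboring scenes.

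#### B.2.3. Proof of Theorem 5 (3)

Without a Hilbert embedding, we build a long list of candidates and shrink it. Crowded parts of the list are merged, and the remainder is filtered using Lemma 2.

**Initial list.** Take $N$ untrimmed videos and draw a seed for $\mathcal A$. Run $\mathcal A$ on all $n^N$ choices of one full window per video. The choice of the true windows $W_J$ has law $Q^{\otimes N}$. Do this twice independently. With probability at least $0.99$, the resulting list contains a point within $\varepsilon$ of $\theta$.

The list has size at most $2^{h_0}$, where $h_0=1+N\log_2n$. Put $R=\lceil h_0^{1/t}\rceil\ge2$.

**Filtering.** Given a list $\Lambda$ and a radius $r$, define the Euclidean vector

$$F=\big(\mathbf 1[d(\mathcal A,c)\le r+\varepsilon]\big)_{c\in\Lambda}.$$

Compute its estimate $U$ from $M_v$ fresh videos, and keep the points $c$ with $U_c\ge1/2$. Lemma 2 applies both to the vector and to each coordinate. This gives three properties.

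- **(a)** A given $c$ with $d(c,\theta)\le r$ has $\bar F_c\ge0.9$. It is kept except with probability at most $v/0.16\le7v$.
- **(b)** A given $c$ with $d(c,\theta)>r+2\varepsilon$ has $\bar F_c\le0.1$. It is dropped except with probability at most $7v$.
- **(c)** Suppose that every list point has at most $L$ list points within distance $2(r+\varepsilon)$. Then $\|F\|^2\le L$. Except with probability at most $v$, we have $\|U\|\le2\sqrt L$, so at most $16L$ points are kept.

**One phase.** Suppose that the list has size at most $2^h$ and contains a point $c^*$ within $r$ of $\theta$. Put $s_i=2^{h(1-i/R)}$ and start with an empty output list. For $i=1,\dots,R$, perform two steps.

1. While some list point $c$ has more than $s_i/16$ list points within distance $2(r+\varepsilon)$, delete all these points and add $c$ to the output.
2. Filter the remaining list at radius $r$.

Finally, add the surviving points to the output.

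Except with probability at most $8v$ per round, filtering does not drop $c^*$ and leaves at most $s_i$ points after round $i$. This follows from (a), and from (c) with $L=s_i/16$.

On this event, round $i$ adds at most $16s_{i-1}/s_i=16\cdot2^{h/R}$ points to the output, and at most one point survives round $R$. So the output has size at most $2^{h'}$, where

$$h'=h/R+\log_2(32R).$$

The point $c^*$ either survives or is deleted by a nearby output point. In both cases, the output contains a point within $r'=3r+2\varepsilon$ of $\theta$.

**Final selection.** Run $t$ phases with $v=1/(200tR)$, starting from $h=h_0$ and $r=\varepsilon$. They fail with total probability at most $0.04$. The final parameters satisfy

$$h_t\le h_0/R^t+2\log_2(32R),\qquad r_t=(2\cdot3^t-1)\varepsilon.$$

The list thus has at most $2048R^2$ points. Filter it once more at radius $r_t$ with $v=10^{-6}R^{-2}$, and output any surviving point. By (a), (b) and a union bound, except with probability at most $0.015$, a survivor exists and every survivor has error at most $r_t+2\varepsilon\le3^{t+1}\varepsilon$.

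The total failure probability is below $0.1$. The number of videos is $O(t^2R^2nN^2)$, and $R\le4(N\log_2n)^{1/t}$. ∎

#### B.2.4. Proof of Theorem 5 (4)

Build the initial list of Sec. B.2.3. It has at most $2n^N$ members, and with probability at least $0.99$ one of them has risk at most $\beta$.

Symmetrize $\ell$. For each member $y$, Theorem 4 shows that $S\ell(y,\cdot)$ has mean $\mathcal R(y)$ and variance at most $39n$. It differs from its mean by at most $n$. By Bernstein's inequality, its average over $M$ fresh videos is within $\tau/2$ of $\mathcal R(y)$, except with probability at most $2e^{-M\tau^2/(320n)}$.

With $M=O(nN\log n/\tau^2)$, this holds for the whole list with probability at least $0.99$. Output the member with the smallest average. ∎

## C. Theoretical Analysis of the Computational Cost

### C.1. Preliminary

In **learning parity with noise** (LPN) [3], a secret $s\in\mathbb F_2^m$ is drawn uniformly. Each sample is $(a,\langle s,a\rangle+e)$, where $a$ is uniform and $e$ is an independent bit with $\Pr[e=1]=1/4$. The task is to recover $s$. It is widely conjectured that no polynomial-time algorithm does so with constant probability.

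### C.2. Theoretical Analysis

**Theorem 6 (Formal Version of Theorem 3).** *For all large $m$, put $n=\lceil(\log_2m)^2\rceil$. There are sources indexed by $s\in\mathbb F_2^m$, with $O(m)$-bit clips, such that:*

1. *$s$ can be recovered in polynomial time from $m+10$ trimmed videos, with probability at least $0.99$.*
2. *If a polynomial-time algorithm recovers a uniform $s$ from untrimmed videos with probability $\alpha$, then a polynomial-time algorithm solves LPN with probability at least $\alpha-o(1)$.*

Let $|\mathbb F|=2^{m+1}$, and identify the additive group of $\mathbb F$ with $\mathbb F_2^m\times\mathbb F_2$. We use the source $V_+$ of Sec. B.2.2 with the character

$$\chi(a,b)=(-1)^{\langle s,a\rangle+b}.$$

The collision bound $\kappa$ is now exponentially small in $m$.

#### C.2.1. Proof of Theorem 6 (1)

Unless there is a collision, interpolating a trimmed video gives $p(0)=(a,\langle s,a\rangle)$ with $a$ uniform. A collection of $m+10$ uniform vectors spans $\mathbb F_2^m$ except with probability at most $2^{-10}$. Gaussian elimination then recovers $s$. ∎

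#### C.2.2. Proof of Theorem 6 (2)

We generate one untrimmed video from $n$ LPN samples. Given distinct $u_i$, facts (F1) and (F2) show that under $V_+$ the vector $(w_0,\dots,w_{n-1})$ has density

$$1+\frac1n\sum_{j=0}^{n-1}\chi(w_j) \tag{3}$$

with respect to the uniform law on $\mathbb F^n$. Given this vector, $y$ is a uniform solution of the $n$ linear equations that define the $w_j$. Such a solution can be sampled in polynomial time, so it suffices to sample approximately from (3).

An LPN sample has density $1+\chi/2$. Flipping its last bit gives density $1-\chi/2$. For $z\in\{\pm1\}^n$, let $\bar z$ be its average, and let $c(z)$ be $2\bar z$ clipped to $[-1,1]$.

Draw $z$ uniformly, keep it with probability $(1+c(z))/2$, and otherwise replace it by $-z$. Since $c$ is odd, the result has density $1+c(z)$. Let $w_j$ be a fresh LPN sample, with its last bit flipped if $z_j=-1$. The joint density of the $w_j$ is

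$$\mathbb E_{z\text{ uniform}}\Big[(1+c(z))\prod_j\big(1+z_j\chi(w_j)/2\big)\Big].$$

If $c(z)$ is replaced by $2\bar z$, expanding the product gives exactly (3). For each $z$, the product is a probability density. The total variation error is therefore at most

$$\tfrac12\,\mathbb E|2\bar z-c(z)|\le\tfrac12\Pr\big[|\bar z|>1/2\big]\le e^{-n/8},$$

by Hoeffding's inequality.

Each simulated video is thus within $e^{-n/8}+\kappa=m^{-\omega(1)}$ of $V_+$ in total variation. Over polynomially many independent videos, the error is $o(1)$. Running the assumed algorithm on these videos recovers $s$ with probability at least $\alpha-o(1)$. ∎

**Remark.** This construction needs $n$ to grow. Each untrimmed video gives $n$ linear equations, at least one of which holds, so their product is a polynomial equation of degree $n$ in $s$. For constant $n$, such structured noise is open to the linearization method of Arora and Ge [1].
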